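# Computational Limits of Density Deconvolution

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks whether the minimax rate in univariate density deconvolution with a known error distribution can always be attained by a feasible estimator. We consider integrated square loss over compactly supported densities in a Besov ball of $B_{\sigma pq}$ with $1\le p<2$ and $\sigma>1/p$, the setting in which wavelet thresholding improves on linear estimators. Assume the planted clique conjecture if $p<4/3$, or its bipartite version for any $p<2$. We show that there is an error distribution for which the risk of every polynomial-time estimator exceeds the minimax risk by a power of the sample size $n$, for infinitely many $n$. For another, explicit error distribution, we prove such a gap without any conjecture for all estimators that use polynomially many linear statistics, each known to within its standard error. Both characteristic functions are positive and lie between multiples of $(1+|t|)^{-s'}$ and $(1+|t|)^{-s}$. When $s$ is large enough, $s'-s$ can be arbitrarily small. The main tool is an embedding of linear systems into translation-invariant subspaces that preserves approximate sparsity.**

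***Index Terms*—Besov spaces, computational lower bounds, deconvolution, minimax estimation, planted clique, statistical queries, thresholding.**

## I. Introduction

Let $Y_1,\ldots,Y_n$ be independent copies of
$$Y=X+\varepsilon,$$
where $X$ has an unknown density $f$ on the line and the error $\varepsilon$ is independent of $X$ with known density $f_\varepsilon$. We wish to recover $f$ from this sample of $g=f*f_\varepsilon$.

The classical theory describes the problem through the decay of the characteristic function $\Phi_\varepsilon$ of the kernel $f_\varepsilon$ [10]. Fan and Koo [11] considered Besov classes with $p<2$, whose members may have sharp local features. For $|\Phi_\varepsilon(t)|\asymp|t|^{-s}$, they showed that linear estimators lose a power of $n$, and that thresholding empirical wavelet coefficients recovers the minimax rate within logarithmic terms. Their upper bound assumes $s<p\sigma'/(2-p)$, where $\sigma'=\sigma+1/2-1/p$. Related results, including the complementary range, are in [8], [13], and [18]. Less regular kernels have been treated by adapting the basis or the inversion formula to the kernel [1], [14], [16].

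This body of work suggests a general principle: whatever the kernel, a moderate number of well-chosen linear statistics, followed by a simple nonlinear step, should be nearly minimax. The parameter set is convex and the log-likelihood is concave, so no computational obstacle is apparent.

We show that the principle fails, even for kernels with
$$C^{-1}(1+|t|)^{-s'}\le \Phi_\varepsilon(t)\le C(1+|t|)^{-s}.$$
Here $\sigma>1/p$, $s\ge1$, and $s'>\max\{s,(s+1/2)\sigma'/\sigma\}$. If $s\ge p\sigma'/(2-p)$, which is the range set aside in [11], every $s'>s$ is allowed.

Our main result, Theorem 3, gives one such kernel for which every polynomial-time estimator misses the minimax risk by a power of $n$ infinitely often. It assumes the planted clique conjecture for $p<4/3$, or the bipartite planted clique conjecture for any $p<2$. Theorem 2 needs no conjecture. For an explicit kernel, it gives a gap of the same kind for every procedure that uses polynomially many linear statistics and relies only on each being accurate to its standard error. Hence the usual argument for the optimality of thresholding cannot be carried out in any basis or dictionary of polynomial size, however it is adapted to the kernel.

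Computational barriers are familiar in high-dimensional problems with nonconvex sparsity constraints [2], [4]–[6], [19], [25]. Closest to our work, Neykov [20] gives efficient, nearly minimax estimators of a Gaussian mean over certain type-2 convex bodies, and constructs a convex body with a gap under a low-degree conjecture. Bhattiprolu [3] proves that approximately sparse vectors in a general subspace are hard to find. In our problem the convex body is prescribed and the operator must commute with translations, so only one function of one variable is free. To our knowledge, no gap was known for deconvolution with a known kernel.

The construction lowers $\Phi_\varepsilon$ on a set of frequencies. We choose the set so that the sparse signals with spectrum in it have small entropy. An exhaustive search then estimates them well, but they are hard to find. To encode a graph in such a set, we prove an embedding theorem (Theorem 4). It represents each variable of a linear system by a bush of lines in a vector space over a finite field, and each equation by a set of frequencies. Its proof draws on the incidence reasoning of low-degree testing [21] and on the $L^2$ and interpolation arguments of Córdoba [7] and Tomas [22].

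The kernels are built for the purpose, the exponent of the gap is small, and the gap is established along a sparse sequence of sample sizes. We make no claim about the error distributions in common use.

Section II contains definitions and conditions. Section III constructs the kernels and bounds the minimax risk. Estimators based on linear statistics are treated in Section IV and polynomial-time estimators in Section V.

## II. Preliminary

### A. Notation

Put $e(y)=e^{2\pi iy}$, $\hat h(t)=\int h(y)e(-ty)\,dy$, and $\Phi_\varepsilon=\hat f_\varepsilon$. The letter $C$ denotes constants that may change between occurrences. Let $p'$ be the exponent conjugate to $p$, and set
$$\kappa=2/p-1=1-2/p',\qquad \sigma'=\sigma-\kappa/2 .$$

For a prime $Q$, let $G=\mathbb F_Q^r$ and $N=Q^r$. Norms on $G$ refer to counting measure, and $\hat x(\omega)=\sum_u x(u)e(-\omega\cdot u/Q)$. For $\Omega=-\Omega\subset G$, let
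$$V=\{x\in\mathbb R^G:\hat x=0\text{ on }\Omega\},$$
and let $\Pi$ be the orthogonal projection onto $V$. Given a normalizing integer $b$, we write
$$|x|_p=b^{-1/p}\|x\|_p,\qquad |x|_2=b^{-1/2}\|x\|_2 .$$

### B. Besov Spaces

Let $\|\cdot\|_{\sigma pq}$ be any of the usual equivalent norms on $B_{\sigma pq}$. As in [11], $\mathcal D=D_{\sigma pq}(M,S)$ is the set of densities supported in $[-S,S]$ with $\|f\|_{\sigma pq}\le M$. We use the following standard facts for $1\le p<2$, $\sigma>1/p$, and $T\ge1$ [23].

1) $B_{\sigma pq}$ embeds in $L^\infty$, and multiplication by a smooth compactly supported function is bounded on it.
2) $\int_{|t|>T}|\hat h|^2\le CT^{-2\sigma'}\|h\|^2_{\sigma pq}$.
3) There is $h_T$ with $\hat h_T=\hat h$ on $T\le|t|\le2T$ and $\|h_T\|_p\le CT^{-\sigma}\|h\|_{\sigma pq}$.
4) If $\hat h$ vanishes for $|t|>2T$, then $\|h\|_{\sigma pq}\le CT^\sigma\|h\|_p$.

The risk and the minimax risk are
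$$R_n(f^\star)=\sup_{f\in\mathcal D}\boldsymbol E_f\|f^\star-f\|_2^2,\qquad R_n^*=\inf_{f^\star}R_n(f^\star).$$
Let $f_0$ be the density proportional to $\exp\{-1/(1-y^2/S^2)\}$ on $(-S,S)$.

### C. Error Distributions

Let $\mathcal K(s,s')$ be the set of bounded, positive, symmetric densities such that, for some $C$,
$$\Phi_\varepsilon(t)\ge C^{-1}(1+|t|)^{-s'},\qquad |\Phi_\varepsilon^{(i)}(t)|\le C(1+|t|)^{-s-i},\quad i=0,1,2 .$$
For $s'=s$, these inequalities give the ordinary smoothness conditions (B1)–(B3) of [11].

### D. Estimators

A *polynomial-time estimator* is a randomized algorithm that reads the sample, runs in time polynomial in $n$, and outputs a step function. It may request any value of $f_\varepsilon$ or $\Phi_\varepsilon$ to within $1/K$, at a cost of $K$ steps. Its risk is the supremum over all admissible answers to these requests.

A *$K$-query estimator* chooses bounded measurable functions $\psi_1,\ldots,\psi_K$, adaptively and possibly at random. For each it receives a number within
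$$\{\boldsymbol V_f\,\psi_i(Y)/n\}^{1/2}$$
of $\boldsymbol E_f\psi_i(Y)$, where $\boldsymbol V$ denotes variance. This is the standard error of the linear statistic $n^{-1}\sum_l\psi_i(Y_l)$. The estimator knows $f_\varepsilon$ exactly and may compute without limit. Its risk is again the supremum over admissible answers. This is a form of the statistical query model [12], [17].

### E. Technical Conditions

(A1) $1\le p<2$, $1\le q\le\infty$, $\sigma>1/p$, and $M>\|f_0\|_{\sigma pq}$.

(A2) $s\ge1$ and $s'>\max\{s,\,(s+1/2)\sigma'/\sigma\}$.

Call a testing problem *hard* if, for every randomized polynomial-time test, the sum of the two error probabilities has lower limit at least one as $k\to\infty$. The following are instances of the planted clique and bipartite planted clique conjectures; see [4, Sec. 2]. They are used only in Theorem 3.

(H1) For every rational $\delta>0$, it is hard to distinguish a uniformly random graph on $\lceil k^{2+\delta}\rceil+1$ vertices from one with a randomly planted clique of size $k+1$.

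(H2) For all rational $\beta\ge1$ and $\delta>0$, with $k_2=\lceil k^\beta\rceil$, it is hard to distinguish a uniformly random $\lceil k^{2+\delta}\rceil\times(\lceil k_2^{2+\delta}\rceil+1)$ sign matrix from one with a randomly planted $k\times(k_2+1)$ submatrix of ones.

## III. Minimax Upper Bound

### A. Convolution Kernels

A *design* consists of a group $G$, a set $\Omega=-\Omega\subset G$, positive integers $k,b$ with $kb\le N$, and at most $N^2$ linear functionals on $V$. Let $|x|_*$ be the largest absolute value of these functionals at $x$.

We consider a sequence of designs indexed by $j$ and usually omit the index. All limits are as $j\to\infty$. We require the following, for some $0<c\le1/2$ and all $x\in V$.

(D1) $Q\to\infty$, $k\ge N^c$, and $\log N_{j+1}/\log N_j\to\infty$.

(D2) $|x|_*\le k^{1/2-c-1/p}\,|x|_p$.

(D3) $|x|_2^2\le C|x|_p^p\,(|x|_*+k^{-2}|x|_p)^{2-p}$.

Fix a rational $s_0>s$ such that (A2) holds with $s_0$ in place of $s$. For a large integer $\gamma$, put
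$$T=N^\gamma,\quad W=T/N,\quad a=k^{-1/p}b^{-\kappa/2}T^{-\sigma'},\quad n=\lceil T^{2s'}/a^2\rceil. \tag{1}$$
Thus $k$, $N$, $T$, and $n$ are bounded by fixed powers of one another.

Represent $\mathbb F_Q$ by $\{0,\ldots,Q-1\}$. Divide $[T,2T)$ into $N$ cells, indexed by $\omega\in G$, by writing its points as
$$t(\omega,\xi)=T+W\Big(\sum_{i=0}^{r-1}\omega_iQ^i+\xi\Big),\qquad 0\le\xi<1 .$$
Fix nonnegative, efficiently computable $C^\infty$ functions $w_0,w_1,w_2$ with compact supports in $(0,1)$. We require that $\int w_0^2=1/2$, that $w_1,w_2\le1$, and that $w_{i+1}=1$ on the support of $w_i$. Let $\mathcal W_j(t(\omega,\xi))=w_1(\xi)$ for $\omega\notin\Omega_j$, and let $\mathcal W_j=0$ elsewhere. Define
$$\Phi_\varepsilon(t)=\frac{(1+|t|)e^{-|t|}}2+\frac{1-\sum_{j\ge j_0}(1-T_j^{s_0-s'})\mathcal W_j(|t|)}{2(1+t^2)^{s_0/2}}. \tag{2}$$

*Theorem 1:* Assume (A1), (A2), and (D1)–(D3). If $\gamma$ and $j_0$ are large enough, then (2) defines a kernel in $\mathcal K(s,s')$ with $f_\varepsilon(y)\asymp(1+|y|)^{-4}$. For all large $j$ and $n=n_j$,
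$$R_n^*\le a^2k^{1-c_1},\qquad c_1=c(2-p)/4 .$$
The choice of $\gamma$ and $j_0$ does not depend on the sets $\Omega_j$.

### B. Proof of Theorem 1

Let $w$ be $w_0$ or $w_2$. For $l\in\mathbb Z$ and $u\in G$, define $\varphi_{l,u}$ by
$$\hat\varphi_{l,u}(t(\omega,\xi))=T^{-1/2}w(\xi)\,e(-l\xi)\,e(-\omega\cdot u/Q),$$
with $\hat\varphi_{l,u}=0$ off $[T,2T]$. Without the factor $w$, these transforms form an orthonormal basis of $L^2[T,2T]$.

*Lemma 1:* With $\Lambda=(C\log Q)^r=k^{o(1)}$,
$$\|(\langle h,\varphi_{l,u}\rangle)_{l,u}\|_p\le\Lambda T^{\kappa/2}\|h\|_p,\qquad \Big\|\sum x_{l,u}\varphi_{l,u}\Big\|_p\le\Lambda T^{-\kappa/2}\|x\|_p .$$

*Proof:* Fourier inversion gives
$$|\varphi_{l,u}(y)|=T^{1/2}|\hat w(l-Wy)|\prod_{i=0}^{r-1}\Big|\frac1Q\sum_{z=0}^{Q-1}e\big(z(Q^iWy-u_i/Q)\big)\Big|. \tag{3}$$
Let $d_0,d_1,\ldots$ be the base-$Q$ digits of the fractional part of $Wy$. The $i$th factor is at most $C/(1+\operatorname{dist}(d_i,u_i))$, with distance taken modulo $Q$. This bound sums to at most $C\log Q$ over either $u_i$ or $d_i$. Hence
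$$\sum_{l,u}|\varphi_{l,u}(y)|\le\Lambda T^{1/2},\qquad \int|\varphi_{l,u}|\le\Lambda T^{-1/2}.$$
Both assertions follow by interpolation between $p=1$ and $p=\infty$. □

The next covering bound is known; see [24]. We include the short proof.

*Lemma 2:* Let $\phi_1,\ldots,\phi_K$ be linear functionals of norm at most one on a subspace of $\ell_p^d$, and let $0<\eta\le1$. The unit ball of the subspace is a union of at most $\exp\{C\eta^{-2}\log(2d)\log(2K)\}$ sets, on each of which every $\phi_i$ varies by at most $2\eta$.

*Proof:* Extend the functionals to vectors with $\|\phi_i\|_{p'}\le1$. Put $\varrho=\min(p',2+\log d)$, so that $\|\phi_i\|_\varrho\le3$. The function $\Psi=\|\cdot\|_\varrho^2/2$ satisfies
$$\Psi(v+v')\le\Psi(v)+\langle\nabla\Psi(v),v'\rangle+\varrho\|v'\|_\varrho^2/2 .$$
Given $x$ in the ball, start at $v=0$. While some $\phi=\pm\phi_i$ has $\langle\phi,x-\nabla\Psi(v)\rangle>\eta$, add $\eta\phi/(9\varrho)$ to $v$. Each step lowers $\Psi(v)-\langle v,x\rangle$ by at least $\eta^2/(18\varrho)$, and this quantity is never below $-1/2$. So there are at most $9\varrho/\eta^2$ steps. Group the points $x$ by their sequence of steps. □

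*The kernel.* The function $(1+|t|)e^{-|t|}$ is the transform of a density proportional to $(1+4\pi^2y^2)^{-2}$. Since $s_0>1$, $(1+t^2)^{-s_0/2}$ is the transform of a bounded symmetric Gamma density. The $j$th correction in (2) and its fourth derivative have $L^1$ norms at most $CT_j^{1-s_0}$. Its inverse transform is therefore bounded by
$$CT_j^{1-s_0}(1+|y|)^{-4}. \tag{4}$$
Thus $f_\varepsilon\asymp(1+|y|)^{-4}$ for large $j_0$, and its integral is $\Phi_\varepsilon(0)=1$. The lower bound on $\Phi_\varepsilon$ is immediate. The derivative bounds hold once $2/\gamma\le s_0-s$.

*The estimator.* Choose integers $i_0<i_1$ with
$$2^{i_0}\asymp n^{1/(2\sigma+2s_0+1)},\qquad T_*=2^{i_1}\asymp n^{1/(2\sigma'+2s_0)} .$$
For large $j$ we have $2T<T_*\le n^{1/3}<T_{j+1}$ and $T_{j-1}=n^{o(1)}$.

Let $\psi\in L^2$ be real with spectrum in $[-T_*,T_*]$, and let $\psi^\sharp$ have transform $\hat\psi/\Phi_\varepsilon$. Then $\psi^\sharp(Y)$ has mean $\langle f,\psi\rangle$, variance at most $C\|\psi^\sharp\|_2^2$, and modulus at most $(2T_*)^{1/2}\|\psi^\sharp\|_2$. Consider a family of $K$ such functions with $\log(Kn)\le n/T_*$. By Bernstein's inequality, with probability at least $1-2/n$, each of their sample means is within
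$$\frac{C\|\psi\|_2}{\inf_{\operatorname{supp}\hat\psi}\Phi_\varepsilon}\sqrt{\frac{\log(Kn)}n} \tag{5}$$
of its expectation.

We use three families, specified below. Let $f^\star$ be the first member of a countable dense subset of $\mathcal D$ that agrees with all the sample means to within twice (5), or $f_0$ if there is none. The exceptional event contributes at most $C/n\le Ca^2$ to the risk. Off this event, $\Delta=f^\star-f$ has $|\langle\Delta,\psi\rangle|$ at most three times (5) for every $\psi$ used.

*Regular frequencies.* Let $\mathcal G$ be $[-T_*,T_*]$ with all points $\pm t(\omega,\xi)$, $\xi\in\operatorname{supp}w_1$, removed. Take the support of $w_1$ to be an interval. Let $\mathcal G_{i_0}$ be the part of $\mathcal G$ with $|t|\le2^{i_0}$, and for $i_0<i\le i_1$ let $\mathcal G_i$ be the part with $2^{i-1}<|t|\le2^i$. Define $\Delta_i$ by $\hat\Delta_i=\hat\Delta1_{\mathcal G_i}$.

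The first family represents the values $\Delta_i(y)$ for $y\in n^{-3}\mathbb Z\cap[-n^3,n^3]$. We have $|\Delta_i'|\le CT_*^2$. Also $|\Delta_i(y)|\le CN/|y|$ for $|y|>n^3$, because $\mathcal G_i$ consists of $O(N)$ intervals. Hence (5) gives
$$\|\Delta_i\|_\infty\le\tau_i=2^{i(s_0+1/2)}n^{-1/2+o(1)} .$$
Since $\Delta$ is supported in $[-S,S]$,
$$\|\Delta_{i_0}\|_2^2=\langle\Delta,\Delta_{i_0}\rangle\le\tfrac12\|\Delta\|_2^2+S\tau_{i_0}^2 .$$
For $i>i_0$, fact 3) and Hölder's inequality give $\|\Delta_i\|_2^2\le C2^{-i\sigma}\|\Delta_i\|_2^{2/p'}\tau_i^\kappa$. Thus
$$\|\Delta_i\|_2^2\le C2^{-i\sigma p}\tau_i^{2-p}.$$
This bound is geometric in $i$. Up to factors $n^{o(1)}$, it equals $2^{-2i_0\sigma}$ at $i_0$ and $2^{-2i_1\sigma'}$ at $i_1$. Using fact 2) beyond $T_*$, and taking $w=w_2$, we obtain
$$\|\Delta\|_2^2\le n^{-2\alpha+o(1)}+4\sum_{l,u}|\langle\Delta,\varphi_{l,u}\rangle|^2, \tag{6}$$
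where
$$\alpha=\min\Big\{\frac{\sigma}{2\sigma+2s_0+1},\frac{\sigma'}{2\sigma'+2s_0}\Big\}>\frac{\sigma'}{2\sigma'+2s'} .$$
Now $n\ge T^{2\sigma'+2s'}$ and $a^2\ge N^{-2}T^{-2\sigma'}$. So the first term of (6) is at most $a^2$ when $\gamma$ is large. By (3), the terms with $|l|>T$ also sum to at most $a^2$.

*The remaining frequencies.* Collect the real and imaginary parts of $b^{1/2}a^{-1}\langle\Delta,\varphi_{l,u}\rangle$, $|l|\le T$, into a vector $x$ with $4T+2$ blocks $x_i\in\mathbb R^G$. It remains to bound $a^2|x|_2^2$. Lemma 1, fact 3), and (1) give
$$|x|_p\le B=C\Lambda k^{1/p}.$$

Let $\mathcal X$ be the set of vectors with all blocks in $V$ and $|\cdot|_p\le2B$. Apply Lemma 2 to the functionals of the design, acting on each block. By (D2), $\mathcal X$ is a union of $\exp(k^{1-c+o(1)})$ sets on which these functionals vary by at most $k^{-c/2}$. By (D3), summed over blocks, each set has squared $|\cdot|_2$-diameter at most
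$$CB^pk^{-c(2-p)/2}=k^{1-2c_1+o(1)}. \tag{7}$$
Choose one point from each set to form a net.

The second family represents the coordinates of the vectors $(I-\Pi)x_i$. These involve only cells in $\Omega$, where $\Phi_\varepsilon\ge T^{-s_0}/C$. By (5), each coordinate is at most $Cb^{1/2}T^{s_0-s'}\sqrt{\log n}\le N^{-5}$ for large $\gamma$.

Replace each block with $\|x_i\|_p\le1/N$ by zero. The squared $|\cdot|_2$-norm of the change is at most $N^{p-2}B^p$. Replace each of the other blocks, of which there are at most $N^pbB^p\le N^{3+o(1)}$, by $\Pi x_i$. This second change has $\ell_1$ norm at most one. The result lies in $\mathcal X$. So the squared distance from $x$ to some net point $v$ is at most a multiple of (7).

The third family represents $\langle x,v\rangle/\|v\|_2$ for the nonzero net points $v$. By (1) and (5), the projection of $x$ on the line spanned by $v$ has squared $|\cdot|_2$-norm at most $k^{1-c+o(1)}$. Therefore $|x|_2^2\le k^{1-2c_1+o(1)}$, which proves Theorem 1.

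### C. Perturbations

Both lower bounds use the following densities. Put $\mu=k^{-c_1/4}$. With $w=w_0$, define for $x\in\mathbb R^G$
$$h_x=2\mu ab^{-1/2}\operatorname{Re}\sum_ux(u)\varphi_{0,u},\qquad\text{so that}\quad\|h_x\|_2=\mu a|x|_2 . \tag{8}$$
Fix a smooth function $\chi$ with compact support in $(-S,S)$ that equals one near zero. Set
$$f_x=f_0+\chi h_x-f_0\int\chi h_x,\qquad g_x=f_x*f_\varepsilon,\qquad \rho_x=1_{[-1,1]}\,\frac{h_x*f_\varepsilon}{g_0}.$$
Note that $g_x-g_0$ and $\rho_x$ are linear in $x$.

*Lemma 3:* For large $j$ and all $x\in V$,
$$\|f_x-f_0-h_x\|_2+\|g_x/g_0-1-\rho_x\|_\infty\le n^{-3}|x|_2,$$
$$\|\rho_x\|_2+T^{-1/2}\|\rho_x\|_\infty+T^{-1}\|\rho_x'\|_{L^2(-1,1)}\le C\mu n^{-1/2}|x|_2 .$$
If in addition $|x|_p^p\le13k$, then $f_x\in\mathcal D$ and $f_x\ge f_0/2$.

*Proof:* Integration by parts gives, for every $i$,
$$|h_x(y)|+|h_x*f_\varepsilon(y)|\le C_in^C(W|y|)^{-i}|x|_2,$$
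where $C$ does not depend on $i$. The first assertion follows, since $\int h_x=0$ and $g_0\asymp f_\varepsilon\asymp(1+|y|)^{-4}$.

For $x\in V$, the spectrum of $h_x$ lies where $\mathcal W_j(|t|)=1$. There $\Phi_\varepsilon\le CT^{-s'}$, so $\|h_x*f_\varepsilon\|_2\le C\mu n^{-1/2}|x|_2$. This function has spectrum in $[-2T,2T]$, and $g_0$ is smooth and positive. The second assertion follows.

Finally, if $|x|_p^p\le 13k$, then Lemma 1 and fact 4) give $\|h_x\|_{\sigma pq}\le C\mu\Lambda\to0$. Apply fact 1). □

By Theorem 1, there is $\nu>0$ such that, for large $j$,
$$\mu^2a^2k/100\ge n^\nu R_n^* . \tag{9}$$

## IV. Estimators Based on Linear Statistics

### A. Lower Bound

The estimator above uses only linear statistics, but it needs a very large number of them. The next theorem shows that polynomially many do not suffice.

*Theorem 2:* Under (A1) and (A2), there are an explicit kernel in $\mathcal K(s,s')$, a constant $\nu>0$, and a sequence $n_j\to\infty$ with the following property. For $n=n_j$, every $K$-query estimator with $K\le n^{\nu\log n/\log\log n}$ satisfies
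$$R_n(f^\star)\ge n^\nu R_n^* .$$

### B. Proof of Theorem 2

Let $d=j!$, and let $Q$ be the least odd prime exceeding $d$. Take $G=\mathbb F_Q^d\times\mathbb F_Q^d$, $k=Q^d$, $b=1$, and
$$\Omega=\{(\omega',\omega''):\omega'\cdot\omega''\ne0\}.$$
The functionals are the point evaluations. Conditions (D1) and (D3) are clear.

Condition (D2) is an uncertainty principle in the spirit of [9]. The indicator of $G\setminus\Omega$ equals $Q^{-1}\sum_{z\in\mathbb F_Q}e(z\,\omega'\cdot\omega''/Q)$. For $z\ne0$, the inverse transform of the exponential has constant modulus $1/k$. Hence every $x\in V$ satisfies $\|x\|_\infty\le\|x\|_\infty/Q+\|x\|_1/k$, and so
$$\|x\|_\infty\le2k^{2/p'-1}\|x\|_p=2k^{1/2-\kappa/2-1/p}\|x\|_p .$$
Thus (D2) holds with $c=\kappa/3$ for large $j$.

For an antisymmetric $d\times d$ matrix $A$ over $\mathbb F_Q$, let $x_A$ be the indicator of $\{(v,Av):v\in\mathbb F_Q^d\}$. Its transform is supported where $\omega'=A\omega''$, so $x_A\in V$. Also $\|x_A\|_p^p=k$ and $\langle x_A,x_{A'}\rangle=|\ker(A-A')|$.

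Let $A$ be uniformly distributed and put $i=\lfloor c_1d/4\rfloor$. There are at most $4Q^{i(d-i)}$ subspaces of dimension $i$. Each lies in $\ker A$ with probability $Q^{-i(d-i)-i(i-1)/2}$. Hence
$$\boldsymbol P(\dim\ker A\ge i)\le\varpi=4Q^{-i(i-1)/2}.$$

Consider a query $\psi$, normalized to have mean zero and variance one under $g_0$. By Lemma 3, there is $\phi\in V$ with $\|\phi\|_2\le C\mu$ such that $\sqrt n\int\psi g_x=\langle\phi,x\rangle$ on $V$. Since $g_{x_A}\ge g_0/2$, the answer zero is admissible under $f_{x_A}$ whenever $|\langle\phi,x_A\rangle|\le1/2$.

Let $\pi$ be the probability that $\langle\phi,x_A\rangle>1/2$. If $\pi>0$, average $x_A$ over this event and apply the Cauchy–Schwarz inequality to get
$$1/4\le C\mu^2\,(Q^i+k\varpi/\pi).$$
As $\mu^2Q^i\le\mu\to0$, we have $\pi\le k\varpi\le k^{-d/C}$. The other sign is handled in the same way.

Answer each query by its mean under $g_0$ whenever this is admissible. We have $d\asymp\log n/\log\log n$. So for small $\nu$, with probability $1-o(1)$, the output coincides with the output under exact answers for $g_0$, which is independent of $A$.

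Distinct matrices give $\|x_A-x_{A'}\|_2^2\ge k$. By (8) and Lemma 3, a given function is within $\mu a\sqrt k/3$ of at most one $f_{x_A}$. The average risk is therefore at least $(1-o(1))\mu^2a^2k/9$. Theorem 2 follows from (9).

## V. Polynomial-Time Estimators

### A. Lower Bound

*Theorem 3:* Assume (A1) and (A2), with $\sigma,p,s'$, and $S$ rational. Suppose either that $p<4/3$ and (H1) holds, or that (H2) holds. Then there are a kernel in $\mathcal K(s,s')$ and a constant $\nu>0$ such that every polynomial-time estimator satisfies
$$R_n(f^\star)\ge n^\nu R_n^*\qquad\text{for infinitely many }n .$$

Rationality serves only to make the construction computable. The proof is unchanged if, at sample size $n_j$, the estimator is also given the sets $\Omega_{j_0},\ldots,\Omega_j$ in (2).

### B. Embedding Linear Systems

A *system* on $m$ variables is a family $\mathcal F$ of two- and three-element subsets of $\{1,\ldots,m\}$ that contains a perfect matching. We write $i^*$ for the partner of $i$ in this matching. A *solution* is a vector $X\in\mathbb R^m$ with $\sum_{i\in F}X_i=0$ for all $F\in\mathcal F$.

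Given disjoint sets $\mathcal B_1,\ldots,\mathcal B_m\subset G$ of common size $b$, define
$$\mathcal EX=\sum_iX_i1_{\mathcal B_i},\qquad R_ix(u)=\frac1b\sum_{v\in\mathcal B_i}x(u+v).$$
Then $|\mathcal EX|_p=\|X\|_p$ and $|\mathcal EX|_2=\|X\|_2$. By Jensen's inequality, $\sum_i|R_ix(u)|^p\le|x|_p^p$.

*Theorem 4:* Let $1\le p<2$. There are constants $r$ and $C$, depending only on $p$, with the following property. Let $\mathcal F$ be a system on $m$ variables, let $0<\zeta\le1/2$, and let $Q\ge(m/\zeta)^C$ be prime. There are a set $\Omega=-\Omega\subset\mathbb F_Q^r$ and disjoint sets $\mathcal B_i$ of common size $b\le Q^2$ such that:

a) $\mathcal EX\in V$ for every solution $X$;

b) if $x\in V$ and $|x|_p\le1$, then $|\sum_{i\in F}R_ix(u)|\le\zeta$ for all $F\in\mathcal F$ and $u\in G$;

c) if $x\in V$ and $|x|_p\le1$, then $|x|_2^2\le C\big(\zeta+\max_{i,u}|R_ix(u)|\big)^{2-p}$.

For rational $p$, the sets can be computed in time polynomial in $Q$.

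Thus every solution gives an element of $V$. Conversely, every sufficiently sparse element of $V$ correlates with a translate of the image of an approximate solution.

### C. Proof of Theorem 3

Write a planted instance as a sign matrix, with ones on the diagonal under (H1). Delete a randomly chosen planted vertex under (H1), or planted column under (H2). This leaves an $m_1\times m_2$ matrix $A$ with a planted row set $\Sigma$ of size $k$ and $k_2$ planted columns, where $k_2=k$ under (H1). The deleted column $A_0$ equals one on $\Sigma$. Given $A$ and the planted sets, its other entries are independent uniform signs.

*Lemma 4:* For suitable $\beta$, $\delta$, and rational $0<c_0<1/2$, one can compute from $A$ in polynomial time an $m_1\times d$ sign matrix $U$ with the following property. With probability $1-o(1)$ there is $z\in\mathbb R^d$ such that
$$Uz=1_\Sigma,\qquad d^{1/p'}\|z\|_p\le J:=k^{1/2-c_0}. \tag{10}$$

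*Proof:* Under (H1), let $U_1$ have the $d_1=m_2^2$ columns $(A_{il}A_{il'})_i$, and let $z_1$ be the uniform probability vector on $\Sigma\times\Sigma$. Then $U_1z_1=1_\Sigma+v$, where $v$ vanishes on $\Sigma$, and
$$d_1^{1/p'}\|z_1\|_p\le Ck^{(2+2\delta)/p'},\qquad \boldsymbol E\|v\|_2^2\le3m_1/k^2\le Ck^\delta .$$
Since $p'>4$, we may choose $\delta<1$ with $(2+2\delta)/p'<1/2$.

Under (H2), let $U_1=A$ and $d_1=m_2$, and let $z_1$ be uniform on the planted columns. Again $U_1z_1=1_\Sigma+v$, now with
$$d_1^{1/p'}\|z_1\|_p\le Ck^{\beta(1+\delta)/p'},\qquad\boldsymbol E\|v\|_2^2\le Ck^{2+\delta-\beta}.$$
Since $p'>2$, we may choose $1+\delta<\beta<p'/(2+2\delta)$.

In both cases, $d_1^{1/p'}\|z_1\|_p$ and $\|v\|_2$ are at most $J/4$ with probability $1-o(1)$, for small $c_0$.

Let $U_2$ consist of $m_1$ rows of a Hadamard matrix of order $d_2\le2m_1$, and put $z_2=-U_2^\top v/d_2$. Then $U_2z_2=-v$ and $d_2^{1/p'}\|z_2\|_p\le\|v\|_2$. Form $U$ from $d_2$ copies of $U_1$ and $d_1$ copies of $U_2$, and spread $z_1$ and $z_2$ evenly over the copies. Such replication leaves $d_i^{1/p'}\|z_i\|_p$ unchanged, which gives (10). □

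*Lemma 5:* From any such sign matrix $U$ one can compute in polynomial time a design satisfying (D2), (D3), and $k\ge N^c$, for some fixed $c$ and all large $k$. The numbers $N$ and $b$ depend only on $k$. There is a known linear map $\mathcal O:\mathbb R^{m_1}\to\mathbb R^m$ of Euclidean norm at most three, and there are distinct indices $o(1),\ldots,o(m_1)$, with the following property. Whenever (10) holds, some $X$ satisfies
$$\mathcal EX\in V,\quad \|X\|_p^p\le13k,\quad\|X-\mathcal O1_\Sigma\|_2\le1,\quad X_{o(i)}=1_\Sigma(i).$$

*Proof:* Let $\vartheta=2^{-l_0}$ be the largest power of two with $2m_1d\,\vartheta J\le1$ and $(4k+1)(\vartheta J)^{2-p}\le1$. Put $K=\lceil kd^{p-1}(\vartheta J)^{-p}\rceil$. Introduce variables for the following linear forms in $z\in\mathbb R^d$, each with a partner for its negative:

1) $K$ copies of each $\vartheta z_l$;
2) all partial sums $\vartheta\sum_{l'\le l}U_{il'}z_{l'}$;
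3) two copies of each $2^{-l}(Uz)_i$, for $l=l_0,\ldots,0$.

Apart from the first copies in 1), each variable is an earlier variable, its negative, or the sum of two distinct earlier variables. Using partners, we write these relations as a system. Its solutions are exactly the values of the forms as $z$ varies. Every solution satisfies
$$\|X\|_\infty\le\|z\|_1\le d^{1/p'}\|z\|_p\le Jk^{-1/p}\|X\|_p. \tag{11}$$

A vector that satisfies all equations to within $\zeta$ is within $Cmd\zeta/\vartheta$ of a solution in $\ell_1$ norm. Choose $\zeta\le k^{-2}$, inversely polynomial in $k$, to make this distance at most $k^{-2}$. Apply Theorem 4 with the least admissible prime, and use the functionals $x\mapsto R_ix(u)$. Part c) gives (D3). Part b) and (11) give $|x|_*\le3Jk^{-1/p}|x|_p$, and hence (D2) for $c<c_0$. Also $kb\le N\le k^C$.

Now let $X$ be the solution given by $z$ in (10). Its part of type 3) is a fixed linear function $\mathcal O$ of $Uz=1_\Sigma$, and contributes at most $8k$ to $\|X\|_p^p$. Let $o(i)$ index a copy of $(Uz)_i$. Types 1) and 2) contribute at most $4k$ and $1$. Their entries are at most $\vartheta J$, so their squared Euclidean norm is at most one. □

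Write $x=\mathcal EX$. By Lemma 3, $f_x\in\mathcal D$. The next lemma produces a sample from $g_x$ without knowledge of $\Sigma$. It uses the rejection and Gaussian splitting devices of [5] and [19].

*Lemma 6:* Suppose that the $j$th design is obtained from $A$ and that (10) holds. Given $A$, $A_0$, and the earlier designs, one can generate in polynomial time $n$ variables whose law, conditionally on $A$, the planted sets, and the kernel, is within $o(1)$ of $g_x^{\otimes n}$ in total variation.

*Proof:* Divide $[-1,1]$ into intervals of length $1/n$. For $v\in\mathbb R^{m_1}$, let $\Gamma v$ be the vector of averages of $\rho_{\Pi\mathcal E\mathcal Ov}$ over these intervals. Lemma 3 gives $\|\Gamma\|\le C\mu$. Let $\bar\rho$ be the step function with values $\theta=\Gamma1_\Sigma$, extended by zero.

We have $|x-\Pi\mathcal E\mathcal O1_\Sigma|_2\le1$ and $k\le T\le n^{1/3}$. Lemma 3 and Poincaré's inequality on each interval give
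$$\|\bar\rho-\rho_x\|_2\le C\mu n^{-1/2}(1+T\sqrt k/n)=o(n^{-1/2}),\qquad\|\bar\rho\|_\infty\le Cn^{-1/6}.$$
So the density proportional to $g_0(1+\bar\rho)$ is at squared Hellinger distance $o(1/n)$ from $g_x$. It suffices to sample from this density.

Put $\lambda=\lceil\log n\rceil$, and let $\phi_t$ be the $N(t,1)$ density. If $A_0(i)=1$, draw $Z_i$ from $\phi_{1/\lambda}$. Otherwise draw it from the density proportional to $(2\phi_0-\phi_{1/\lambda})_+$. The discarded negative part has mass $n^{-\omega(1)}$. Up to such an error, $Z\sim N(1_\Sigma/\lambda,I)$.

Since $\|\lambda^3\Gamma\|\to0$, adding independent Gaussian noise to $\lambda^3\Gamma Z$ yields a vector with law $N(\lambda^2\theta,I)$. Append $\lambda^2-1$ independent standard normals to each coordinate and rotate. This gives, for the $l$th interval, $\lambda^2$ independent $N(\lambda\theta_l,1)$ variables.

Draw $3n$ proposals from $g_0$. With probability $1-o(1)$, no interval receives more than $\lambda^2$ of them. For a proposal in the $l$th interval, take an unused normal variable $Z'$ belonging to that interval. Accept with probability $(1+Z'/\lambda)/2$, truncated to $[0,1]$. Accept proposals outside $[-1,1]$ with probability $1/2$. Up to total variation $o(1)$, this is rejection sampling with acceptance probability $(1+\bar\rho)/2$. At least $n$ proposals are accepted with probability $1-o(1)$, and we output the first $n$.

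All real quantities are needed only to inverse polynomial accuracy and can be computed by quadrature. The density $g_0$ may be replaced by a step density within $n^{-2}$ in $L^1$. By (4), the later designs change $f_\varepsilon$ by a relative amount $n^{-\omega(1)}$ and may be ignored. □

We now prove Theorem 3. Let $k_j=2^{j!}$. Draw independent planted instances of these sizes, form their designs by Lemmas 4 and 5, and define a random kernel by (2). Conditions (D1)–(D3) hold for every realization, and hence so does (9).

Fix a polynomial-time estimator. At sample size $n_j$, answer its requests by numerical evaluation of (2) and its inverse transform, with the sum stopped at $j$. These answers are admissible for large $j$, since the omitted terms are $n_j^{-\omega(1)}$. Let $\mathcal H_j$ be the event that (10) holds for the $j$th instance and that, with these answers,
$$\boldsymbol E_{f_x}\|f^\star-f_x\|_2^2\le\mu^2a^2k/100 .$$
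We claim that $\boldsymbol P(\mathcal H_j)\to0$.

Consider the following test for an instance of size $k_j$. Generate the earlier designs afresh. For each vertex or column in turn, delete it, construct the $j$th design, run the sampler of Lemma 6, and apply the estimator. Restrict its output to $[-S,S]$ and truncate it at a uniform bound for $\mathcal D$, which cannot increase the loss. Compute, to inverse polynomial accuracy,
$$v_i=(\mu a)^{-2}\big\langle f^\star-f_0,\,h_{1_{\mathcal B_{o(i)}}}\big\rangle,\qquad\hat\Sigma=\{i:v_i>1/2\}.$$
Select the columns $l$ with $\sum_{i\in\hat\Sigma}A_{il}>k/2$, and then the rows that equal one on all selected columns. Declare the instance planted if some trial exhibits a $k\times k_2$ submatrix of ones.

Under the null hypothesis, a union bound shows that no such submatrix exists, with probability $1-o(1)$.

Under the alternative, consider the trial for a randomly chosen planted vertex or column. On $\mathcal H_j$, Markov's inequality and Lemma 6 show that the loss is at most $\mu^2a^2k/50$ with probability at least $1/2-o(1)$. By (8), the functions $h_{1_{\mathcal B_i}}/(\mu a)$ are orthonormal. So in that case $\|v-1_\Sigma\|_2^2\le k/40$, and $|\hat\Sigma\triangle\Sigma|\le k/10$. With probability $1-o(1)$, every unplanted column has $\sum_{i\in\Sigma}A_{il}\le k/4$. The test then selects exactly the planted columns.

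The power of the test is thus at least $\boldsymbol P(\mathcal H_j)/2-o(1)$. The claim follows from (H1) or (H2).

Since (10) holds with probability $1-o(1)$, it follows that
$$\boldsymbol P\big(R_{n_j}(f^\star)>\mu_j^2a_j^2k_j/100\text{ for infinitely many }j\big)=1 .$$
There are only countably many algorithms, so one realization of the kernel has this property for all of them. Together with (9), this proves Theorem 3.

### D. Proof of Theorem 4

Notation introduced in this subsection is local to it. Put $\delta=\kappa/10$, fix an even $r\ge6+8/\delta$, and set
$$D=\lceil Q^{1-\delta}\rceil,\qquad D'=\lceil Q^{1-2\delta}\rceil,\qquad\rho=mD/Q .$$
By taking the constant in the theorem large, we may assume that $Q$ is large and $m/\zeta\le Q^{\delta\kappa/100}$. Then $Q^{-\delta}\le\rho\le Q^{-\delta/2}$.

For $\theta\in\mathbb F_Q$ let $v_\theta=(1,\theta,\ldots,\theta^{r-1})$. Any $r$ of these vectors are linearly independent. Choose disjoint sets $\Theta_1,\ldots,\Theta_m\subset\mathbb F_Q$ of size $D$, with union $\Theta$. For $J\subset\Theta$, let $H_J$ be the span of $\{v_\theta:\theta\in J\}$, and let $P_J$ be the operator of averaging over cosets of $H_J$. A *line* is a coset of some $H_\theta$ with $\theta\in\Theta$. For a set $E$, write $x(E)=\sum_{u\in E}x(u)$.

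Define
$$\mathcal B_i=\bigcup_{\theta\in\Theta_i}H_\theta\setminus\{0\},\qquad Z(\omega)=\{\theta\in\Theta:\omega\cdot v_\theta=0\}.$$
Thus $b=D(Q-1)$, and $|Z(\omega)|<r$ for $\omega\ne0$. The operator $P_J$ has Fourier multiplier $1\{J\subset Z(\omega)\}$.

A *transversal* of $F$ is a set consisting of one element of $\Theta_i$ for each $i\in F$. Let $\Omega$ consist of $0$ and all $\omega$ for which $Z(\omega)$ is empty or is a transversal of some $F\in\mathcal F$.

A solution $X$ has $\sum_iX_i=0$, because of the matching. Hence $\mathcal EX=\sum_iX_i\sum_{\theta\in\Theta_i}1_{H_\theta}$. Its transform is $Q\sum_iX_i|Z(\omega)\cap\Theta_i|$, which vanishes on $\Omega$. This proves a).

From now on, $x\in V$ and $\|x\|_p^p\le b$. For $\Theta'\subset\Theta$, let $R_{\Theta'}x(u)$ be the average of $x$ over $u+\bigcup_{\theta\in\Theta'}(H_\theta\setminus\{0\})$.

*Lemma 7:* We have $\|x\|_\infty\le C\rho Q$. If $F\in\mathcal F$, and $\Theta_i'\subset\Theta_i$ has at least $D'$ elements for each $i\in F$, then
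$$\Big|\sum_{i\in F}R_{\Theta_i'}x(u)\Big|\le C\rho\qquad\text{for all }u.$$

*Proof:* Allow $F$ to be empty. Let $I$ be a random transversal, with its elements drawn uniformly and independently from the sets $\Theta_i'$. Define
$$h=\boldsymbol E\sum_{I\subset J\subset\Theta,\ |J|<r}(-Q)^{-|J\setminus I|}\,1_{H_J}.$$
By inclusion–exclusion, $\hat h(\omega)=Q^{|F|}\boldsymbol P(I=Z(\omega))$ for $\omega\ne0$. The mean of $h$ over $G$ is at most $2Q^{-1}\rho^{r-4}\le Q^{-2}$ in modulus. Let $\tilde h$ be $h$ minus its mean. Its transform is supported in $\Omega$ and bounded by $(Q/D')^3$. Hence
$$\sum_v\tilde h(v)x(u+v)=0,\qquad\|\tilde h\|_2\le Q^{6\delta}. \tag{12}$$

A nonzero point of $H_\theta$ belongs to $H_J$, for $|J|<r$, exactly when $\theta\in J$. Since $|\Theta|=\rho Q$, there are numbers $h_0,h_1,h_2=1+O(\rho)$ such that
$$\tilde h(0)=h_0,\qquad \tilde h=h_1\boldsymbol P(\theta\in I)-h_2/Q\quad\text{on }H_\theta\setminus\{0\}.$$

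Now let $v$ lie in no $H_\theta$. By linear independence, all sets $J$ with $|J|\le r/2$ and $v\in H_J$ contain one fixed pair $\{\theta,\theta'\}$. Their total contribution to $|h(v)|$ is at most
$$e^\rho\,\boldsymbol E\,Q^{-|\{\theta,\theta'\}\setminus I|}\le C/D'^2 .$$
The sets with $|J|>r/2$ contribute at most $\rho^{r/2-3}\le Q^{-2}$. So $|\tilde h(v)|\le CQ^{4\delta-2}$.

Interpolating with (12), the restriction of $\tilde h$ to these points has $\ell_{p'}$ norm at most $CQ^{6\delta-2\kappa}$. Since $\|x\|_p\le Q^{1+\kappa}$, they contribute at most $CQ^{1-4\delta}\le C\rho Q$ to the sum in (12). The terms involving $h_2$ contribute at most $Cmb/Q\le C\rho Q$, because $|R_ix|\le1$. Therefore
$$\Big|h_0x(u)+h_1(Q-1)\sum_{i\in F}R_{\Theta_i'}x(u)\Big|\le C\rho Q .$$
The case $F=\emptyset$ gives the first assertion, and the second follows. □

Since $C\rho\le\zeta$, part b) follows. To prove c), put
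$$\eta=\zeta+\max_{i,u}|R_ix(u)|,\qquad\tau=2mD' .$$
Call a line $\ell$ *heavy* if $|x(\ell)|>\eta Q$. Then
$$\text{fewer than }\tau\text{ heavy lines pass through any point.} \tag{13}$$
Otherwise, $D'$ of them would have directions in the same $\Theta_i$ and sums of the same sign. But Lemma 7, with $F=\{i,i^*\}$, bounds the modulus of the average of $x(\ell)/Q$ over these lines by $|R_{i^*}x(u)|+C\rho\le\eta$.

*Lemma 8:* There is a family $\mathcal L$ of at most $DL$ heavy lines, where $L=C\zeta^{-2}$, such that
$$\tfrac34\|x\|_2^2\le Q^{-1}\sum_{\ell\in\mathcal L}x(\ell)^2+Cb\eta^{2-p}.$$

*Proof:* For $y\in\mathbb R^G$, put $\mathcal Q(y)=Q^{-1}\sum_\ell y(\ell)^2=\sum_\theta\|P_\theta y\|_2^2$. The multiplier of this quadratic form is $|Z(\omega)|$. Hence
$$\|x\|_2^2\le\mathcal Q(x),\qquad\mathcal Q(y)\le r\|y\|_2^2+Q^{1-r}y(G)^2 . \tag{14}$$

Let $E=\{|x|>\eta\}$, $y=x1_E$, and $y'=x-y$. Then $|E|\le b\eta^{-p}=o(Q^2)$ and $\|y'\|_2^2\le b\eta^{2-p}$. Also $|y'(G)|=|y(G)|\le b\eta^{1-p}$. Thus (14) gives $\mathcal Q(y')\le Cb\eta^{2-p}$.

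Call a line *rich* if it contains more than $Q/16$ points of $E$, and *poor* otherwise. Applying (14) to $1_E$ shows that there are at most $C|E|/Q\le CD\eta^{-p}$ rich lines. Let $\mathcal L$ consist of the lines that are both rich and heavy. The other rich lines contribute at most $Cb\eta^{2-p}$ to $\mathcal Q(x)$.

Join two distinct points of $E$ if they lie on a poor line, and let $\lambda$ be the spectral radius of this graph. Two distinct points have at most two common neighbors reached along different directions, by linear independence. They have further common neighbors only if they are adjacent, and then at most $Q/16$. Testing the square of the adjacency matrix on a nonnegative leading eigenvector gives
$$\lambda^2\le3|E|+Q\lambda/16 .$$
So $\lambda\le Q/16+\sqrt{3|E|}$, and
$$Q^{-1}\sum_{\ell\text{ poor}}y(\ell)^2\le Q^{-1}(|\Theta|+\lambda)\|y\|_2^2\le\tfrac18\|x\|_2^2 .$$
Now use $x(\ell)^2\le2y(\ell)^2+2y'(\ell)^2$ on the poor lines. □

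The frequencies in $\Omega$ force certain plane sums to be small, apart from an error due to triple intersections. The next lemma bounds this error.

*Lemma 9:* We have
$$\sum_{|J|=3}\|P_Jx\|_2^2\le C\rho^2\|x\|_2^2+C\rho^{1+\kappa}b .$$

*Proof:* For $0\le l\le3$, let $\mathcal T_l=\sum_{|J|=l}\prod_{\theta\in J}(P_\theta-Q^{-1})$. Expanding the products gives
$$\sum_{|J|=3}P_J=\sum_{l=0}^3\binom{|\Theta|-l}{3-l}Q^{l-3}\,\mathcal T_l ,$$
and the $l$th coefficient is at most $\rho^{3-l}$.

The multiplier of $\mathcal T_l$ is bounded by $(r+1)^l$ for $\omega\ne0$, and by $Q^l$ at zero. Its convolution kernel is $Q^{-l}$ times the indicator of the points that are combinations of exactly $l$ directions with nonzero coefficients. Since $\hat x(0)=0$, we may remove the zero frequency, after which the kernel is bounded by $2Q^{-l}$. The Riesz–Thorin theorem then gives
$$|\langle x,\mathcal T_lx\rangle|\le C\min\{\|x\|_2^2,\ Q^{-l\kappa}\|x\|_p^2\}.$$
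Use the first bound for $l=0,1$ and the second for $l=2,3$. The result follows from $\|x\|_p^2\le b^{1+\kappa}$, $b\le\rho Q^2$, and $Q^{-\kappa}\le\rho$. □

*Lemma 10:* The family in Lemma 8 satisfies
$$Q^{-1}\sum_{\ell\in\mathcal L}x(\ell)^2\le\tfrac14\|x\|_2^2+b\zeta^2 .$$

*Proof:* Let $\ell\in\mathcal L$ have direction in $\Theta_i$. The planes $\ell+H_\phi$, $\phi\in\Theta_{i^*}$, meet only in $\ell$. Let $\Theta(\ell)$ be the set of those $\phi$ for which the plane contains at most $2L$ other lines of $\mathcal L$ parallel to $\ell$. Since $|\mathcal L|\le DL$, we have $|\Theta(\ell)|\ge D/2$. Let $\mathcal P_\ell$ be the union of these planes with $\ell$ removed. Then
$$x(\ell)=\frac1{|\Theta(\ell)|}\sum_{\phi\in\Theta(\ell)}x(\ell+H_\phi)-\frac{x(\mathcal P_\ell)}{|\Theta(\ell)|}. \tag{15}$$

*The first term.* A plane contains only two directions from $\Theta$, so it is used in (15) by at most $2(2L+1)$ lines. The squared sums of $x$ over the cosets of $H_I$, $|I|=2$, add up to $Q^2\|P_Ix\|_2^2$. If $I$ is a transversal of $\{i,i^*\}$, then $\hat x(\omega)=0$ whenever $Z(\omega)=I$. Summing over all such $I$ therefore gives
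$$\sum_I\|P_Ix\|_2^2\le3\sum_{|J|=3}\|P_Jx\|_2^2 .$$
By Jensen's inequality and Lemma 9, the squares of the first terms in (15), summed over $\mathcal L$ and divided by $Q$, total at most
$$CL\,\frac QD\sum_{|J|=3}\|P_Jx\|_2^2\le CLm\big(\rho\|x\|_2^2+\rho^\kappa b\big). \tag{16}$$

*Intersections among the lines.* Split $\mathcal L$ into subfamilies. Each direction containing more than $\tau$ lines of $\mathcal L$ forms its own subfamily. For each $i$, the remaining lines with directions in $\Theta_i$ form one subfamily. There are at most $m+LQ^\delta$ subfamilies. In those of the first kind, no two lines meet.

In a subfamily of the second kind, the intersection graph has spectral radius $\lambda\le2\tau$. To see this, count the common neighbors of two distinct lines.

- If the lines meet, every common neighbor passes through their intersection, since three distinct directions are independent. By (13), there are at most $\tau$.
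- If they are parallel, all common neighbors have the same direction, so there are at most $\tau$. Each line has at most $\tau$ parallels.
- Otherwise there is at most one, by linear independence.

As in Lemma 8, $\lambda^2\le2|\mathcal L|+\tau\lambda+\tau^2\le\tau\lambda+2\tau^2$.

*The second term.* Fix $E\subset G$ and one subfamily. We bound the norm of the Gram matrix with entries $|E\cap\mathcal P_\ell\cap\mathcal P_{\ell'}|$. Write $\ell=u+H_\theta$ and $\ell'=u'+H_{\theta'}$. A common point of $\mathcal P_\ell$ and $\mathcal P_{\ell'}$ has the form
$$u+tv_\theta+zv_\phi=u'+t'v_{\theta'}+z'v_{\phi'},\qquad z,z'\ne0,$$
with $\theta,\theta'\in\Theta_i$ and $\phi,\phi'\in\Theta_{i^*}$. By linear independence, $u'-u$ determines both $tv_\theta-t'v_{\theta'}$ and $w=zv_\phi-z'v_{\phi'}$. There are three cases.

1) Suppose $\theta=\theta'$ and $w$ is a multiple, possibly zero, of a single direction. Then $\ell'\subset\ell+H_\phi$. A given point of $\mathcal P_\ell$ is thus counted for at most $2L+1$ lines $\ell'$. These entries have row sums at most $(2L+1)\min(|E|,DQ^2)$.

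2) Suppose $\theta\ne\theta'$ and $w=0$. Then the lines meet, and there are at most $DQ$ common points. These entries form a matrix of norm at most $2\tau DQ$. They occur in at most $m$ subfamilies.

3) In all other cases there are at most $2Q$ common points. Indeed, either $t$ is determined and $(z,\phi)$ has at most $Q$ values, or $t$ is free and $(z,\phi)$ has at most two. These entries have row sums at most $2QDL$.

Add these bounds over the subfamilies. For every $y$ supported in $E$, we get
$$\frac1Q\sum_{\ell\in\mathcal L}\frac{y(\mathcal P_\ell)^2}{|\Theta(\ell)|^2}\le\Big\{Q^{2\delta}\,\frac{\min(|E|,DQ^2)+QD}{QD^2}+Cm^2Q^{-\delta}\Big\}\|y\|_2^2 . \tag{17}$$

First take $E=\{|x|>Q^{-1/(2p)}\}$ and $y=x1_E$. Then $|E|\le DQ^{3/2}$, and (17) is at most
$$(2Q^{3\delta-1/2}+Cm^2Q^{-\delta})\|x\|_2^2 .$$
Next take the complement of this set and the remaining part of $x$. Its squared norm is at most $bQ^{-\kappa/2}=bQ^{-5\delta}$, and the factor in braces is at most $3Q^{3\delta}$. So (17) is at most $3bQ^{-2\delta}$.

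Combine these two estimates with (15) and (16). Since $m/\zeta\le Q^{\delta\kappa/100}$ and $\rho\le Q^{-\delta/2}$, the lemma follows for large $Q$. □

Lemmas 8 and 10 give $\|x\|_2^2\le Cb\eta^{2-p}$, because $\zeta^2\le\eta^{2-p}$. This is c), and the proof of Theorem 4 is complete.
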